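\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\gap}{\vspace{0.1in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\val}{val}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Undecidability of Lipschitz-Optimal \\ Difference-of-Convex Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent A difference-of-convex (dc) function has infinitely many decompositions, and the Lipschitz constants of the two components are a common measure of their quality. We show that no algorithm can recognize a best decomposition in this sense, even for the value-at-risk (VaR) of a linear portfolio. Consider 53 assets, $S$ equally likely rational scenarios with repetitions allowed, and the confidence level $1-1/S$. It is undecidable whether the usual expression of VaR by two conditional values-at-risk can be replaced by a decomposition with smaller Euclidean Lipschitz constants. For the $\ell_1$ norm, we construct such a model with 31 assets in which the least Lipschitz constant of the subtracted component is transcendental. No decomposition attaining it is piecewise affine, or even semialgebraic. Finally, let the dimension vary, and let the function be given by a ReLU network or by a linear program with parameters in its cost and right-hand side. Then, for some $c>0$, it is PSPACE-hard to approximate the least constant within a factor $2^{s^c}$, where $s$ is the input size.
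\end{abstract}

\section{Introduction}

Since the work of Hartman \cite{Hartman}, it has been known that difference-of-convex (dc) functions are stable under most operations that occur in modeling. Nouiehed, Pang, and Razaviyayn \cite{NPR} showed how much of risk analysis and stochastic programming falls into this class. Their examples include the value-at-risk (VaR) of a finite scenario model, treated earlier by Wozabal \cite{Wozabal}, and the optimal value of a linear program as a function of its cost and right-hand side together. They warn that their decompositions need not be good ones for computation, and they leave open how their formula for VaR compares with Wozabal's. The underlying question is how to find a best decomposition. It is among the standing open issues of dc programming \cite{LeThiPham}.

\gap

For functions of one variable, the Jordan decomposition of the second derivative gives the answer. For positively homogeneous functions, inclusion-minimal decompositions exist \cite{PSU}; they are essentially unique in the plane but not in higher dimensions \cite{Grzybowski,Scholtes}. Undominated decompositions of quadratic functions are studied in \cite{BomzeLocatelli}. For piecewise affine functions, Brandenburg, Grillo, and Hertrich \cite{BGH} prove that the decompositions supported on a fixed polyhedral complex form a polyhedron. A recent paper \cite{Virtual} shows that short decompositions can exist in unexpected cases, such as the support function of the matching polytope. The closest negative result that we know is due to Ahmadi and Hall \cite{AhmadiHall}. They prove that optimizing over the polynomial decompositions of a quartic polynomial is NP-hard when the dimension varies.

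\gap

These results leave open whether some finite procedure, however slow, finds a best decomposition of a piecewise affine function. One might hope, for instance, to refine the complex in \cite{BGH} far enough and then optimize over the resulting polyhedron. We show that this is impossible when quality is measured by Lipschitz constants. The first two results below concern the VaR of a linear portfolio with $S$ equally likely rational scenarios, repetitions allowed, at the level $1-1/S$.

\begin{itemize}
\item With 53 assets, it is undecidable whether the standard decomposition of VaR has the least possible Euclidean Lipschitz constants. This holds for either constant, for their sum, and for their maximum (Theorem~\ref{th:undecidable}).

\item With 31 assets and the $\ell_1$ norm, the least Lipschitz constant of the subtracted component can be transcendental. A decomposition attaining it exists, but none is semialgebraic (Theorem~\ref{th:transcendental}).

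\item In variable dimension, for ReLU networks and for linear programming value functions of encoding length $s$, the least constant is PSPACE-hard to approximate within $2^{s^c}$, for an absolute constant $c>0$ (Theorem~\ref{th:pspace}).
\end{itemize}

The main tool for the first two results is Proposition~\ref{pr:scenarios}. By choosing which scenarios to repeat, we force the difference between an arbitrary decomposition and the standard one to be convex on prescribed cones. When the cones are arranged in cycles, these conditions become a functional inequality whose largest solution is a sum over all products of given matrices.

\subsection{Significance of the Lipschitz constants}

A dc method for $f=g-h$ replaces $h$ by a linearization. The resulting error at distance $t$ is at most $2t$ times the Lipschitz constant of $h$. This constant bounds the nonconvexity modulus in the complexity analysis of Kong and Lewis \cite{KongLewis}; its least value over all decompositions also appears in \cite{DingYuan}. In statistics, the least sum of the two Lipschitz constants is, up to the choice of norm, the seminorm used to regularize dc regression \cite{SGKS}.

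\gap

Our results show that the exact value of such a quantity can be out of reach even when a decomposition is available in closed form. They do not concern other criteria, such as the number of affine pieces studied in \cite{BGH}. Nor do they rule out approximation for explicitly listed scenarios in a fixed dimension.

\subsection{Organization of the paper}

Section~\ref{sec:functions} introduces the functions to be decomposed. Section~\ref{sec:scenarios} shows how scenarios impose convexity on given cones, and Section~\ref{sec:words} builds cones that encode a problem about words. The two constructions are combined in Section~\ref{sec:undecidable}, with the transcendental example in Subsection~\ref{subsec:exact}. Section~\ref{sec:approx} treats approximation and depends only on Section~\ref{sec:functions}.

\section{Decompositions of Risk and Recourse Functions} \label{sec:functions}

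A {\sl decomposition} of $f:\R^n\to\R$ is a pair $(g,h)$ of finite convex functions on $\R^n$ with $f=g-h$. We call its second member a {\sl convexifier} of $f$. For $p\in\{1,2\}$, let $\Lip_p(h)$ be the Lipschitz constant of $h$ with respect to $\|\cdot\|_p$, and put
\[
\kappa_p(f) \, \triangleq \, \inf\left\{ \, \Lip_p(h) \, \mid \, h \mbox{ and } f+h \mbox{ are convex} \, \right\}.
\]
Then $\kappa_1(f)\le\kappa_2(f)\le\sqrt n\,\kappa_1(f)$. We write $[t]_\pm\triangleq\max(\pm t,0)$ and denote the coordinate vectors by $e_j$. {\sl Homogeneous} means positively homogeneous of degree one, and {\sl sublinear} means homogeneous and convex. For sublinear $h$,
\begin{equation} \label{eq:lip}
\Lip_2(h) \, = \, \max_{\|x\|_2=1}h(x), \qquad \Lip_1(h) \, = \, \max_{j}\,\max\{h(e_j),h(-e_j)\}.
\end{equation}

\begin{lemma} \label{lm:basic}
(a) Let $F$ be continuous on an open convex set. If $F$ is convex near every point outside a finite union of affine subspaces of codimension at least two, then $F$ is convex.

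(b) Let $f$ be homogeneous and Lipschitz. Every decomposition of $f$ with a Lipschitz component can be replaced by a sublinear one without increasing either Lipschitz constant.
\end{lemma}

\noindent {\bf Proof.} (a) The function is convex on each segment that avoids the subspaces, and every segment is a limit of such segments.

(b) Both components are Lipschitz. Replace them by their recession functions $\lim_{t\to\infty}g(tx)/t$ and $\lim_{t\to\infty}h(tx)/t$. \hfill $\Box$

\gap

We shall repeatedly choose rational numbers, vectors, or cones subject to conditions that can be stated in the first-order theory of the real field with rational coefficients. Once such a choice is known to exist, it can be found by enumeration and Tarski's decision procedure \cite{Tarski}. All these choices are therefore effective.

\subsection{Value-at-risk}

A {\sl scenario list} is a sequence $\xi^1,\ldots,\xi^S\in\mathbb{Q}^n$ with $S\ge3$, whose entries may repeat. Let $\widetilde\xi$ be a uniformly chosen entry, so that $x^T\widetilde\xi$ is the loss of the portfolio $x\in\R^n$. The {\sl VaR function} of the list is
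\[
f(x) \, \triangleq \, \VaR_{1-1/S}(x^T\widetilde\xi\,) \, = \, \min\left\{ \, t \, \mid \, \mathbb{P}(x^T\widetilde\xi\le t)\ge 1-1/S \, \right\}.
\]
It is the second largest of the $S$ losses, counted with multiplicity. In this case the expression of VaR by conditional values-at-risk \cite{Wozabal} reads
\begin{equation} \label{eq:standard}
f(x) \, = \, \underbrace{2\,\CVaR_{1-2/S}(x^T\widetilde\xi\,)}_{\mbox{\small sum of the two largest losses}} \, - \, \underbrace{\CVaR_{1-1/S}(x^T\widetilde\xi\,)}_{\mbox{\small largest loss}}.
\end{equation}
We call (\ref{eq:standard}) the {\sl standard decomposition}. Both components are polyhedral and sublinear.

\subsection{Networks and linear recourse} \label{subsec:networks}

A {\sl network} is a finite sequence of instructions, each forming a rational affine combination of inputs and earlier values, or the maximum of two of them. This model is equivalent to ReLU networks up to polynomial changes in encoding length; see \cite{HertrichSering}.

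\gap

A network can be converted in polynomial time into a recourse function of the kind studied in \cite{NPR}:
\begin{equation} \label{eq:recourse}
f(x) \, = \, \min\left\{ \, c(x)^Tz \, \mid \, Az=b(x), \ z\ge0 \, \right\}, \qquad b(\cdot), \ c(\cdot) \mbox{ affine}.
\end{equation}
Indeed, carry a decomposition of each computed value through the network by the rule
\[
\max(g_1-h_1,\,g_2-h_2) \, = \, \max(g_1+h_2,\,g_2+h_1)-(h_1+h_2).
\]
The final components are built from affine functions by maxima and nonnegative combinations. Replacing each maximum by a variable that bounds its arguments expresses each component as a linear program with $x$ in the right-hand side. Dualizing the program for $h$ and combining the two gives (\ref{eq:recourse}).

\section{Prescribing Convexity by Scenarios} \label{sec:scenarios}

Let $C_1,\ldots,C_m\subseteq\R^n$, with $n\ge2$, be rational polyhedral cones with nonempty interiors. Sublinear functions $u_1,\ldots,u_m$ on $\R^n$ are {\sl compatible} if, for all $i$ and $j$,
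\begin{itemize}
\item $u_i=u_j$ on $C_i\cap C_j$, and
\item $u_i=u_j$ on all of $\R^n$ whenever $\dim(C_i\cap C_j)\ge n-1$.
\end{itemize}
Write $C_i=\{x\mid A_ix\ge0\}$ with $A_i$ rational, and put $d_i(x)\triangleq\|[A_ix]_-\|_1$. By Hoffman's error bound \cite{Hoffman}, we may multiply all the $A_i$ by a large integer so that
\begin{equation} \label{eq:hoffman}
2\dist(x,C_i\cap C_j) \, \le \, d_i(x)+d_j(x) \qquad \mbox{for all } x,i,j,
\end{equation}
where the distance is Euclidean. Define
\begin{equation} \label{eq:P0}
P_0(x) \, \triangleq \, \|x\|_1+\sum_{i=1}^m d_i(x).
\end{equation}

Let $\eps>0$, and let $P$ be the support function of a rational polytope ${\cal B}$ such that $P-\eps P_0$ is convex. The {\sl cell} of a vertex $\xi$ of ${\cal B}$ is the full-dimensional cone $\{x\mid P(x)=\xi^Tx\}$. Every convex summand of $P$ is linear on a cell, so no entry of $A_ix$ changes sign there. Hence a cell whose interior meets $C_i$ is contained in $C_i$.

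\gap

Form a scenario list as follows. List a vertex of ${\cal B}$ {\sl once} if its cell is contained in some $C_i$, and {\sl twice} otherwise. Finitely many rational interior points of ${\cal B}$ may also be added. The largest loss of the list is $P(x)$.

\begin{proposition} \label{pr:scenarios}
Let $f$ be the VaR function of such a list.
\begin{description}
\item[\rm (a)] For every convexifier $h$ of $f$, the function $h-P$ is convex on each $C_i$.
\item[\rm (b)] Let $u_1,\ldots,u_m$ be compatible, with $\Lip_2(u_i)\le\eps$. Then
\[
u \, \triangleq \, \max_{1\le i\le m}\,(u_i-\eps d_i)
\]
equals $u_i$ on $C_i$ for each $i$, and $P+u$ is a sublinear convexifier of $f$.
\end{description}
\end{proposition}

\noindent {\bf Proof.} Outside a finite union of subspaces of codimension at least two, each point $x$ exposes a vertex or an edge of ${\cal B}$. Near such a point, $f$ has one of three forms.
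\begin{description}
\item[\rm (i)] The point exposes a vertex $\xi$. Then $P$ is linear near $x$, and $f$ is the maximum over the list with one copy of $\xi$ removed. Thus $f$ is convex near $x$.
\item[\rm (ii)] The point exposes an edge $[\xi,\xi']$, and an endpoint, say $\xi$, is listed twice. Then $f(y)$ equals $\xi^Ty$ near $x$ if $\xi'$ is listed once, and $\max(\xi^Ty,\xi'^{\,T}y)$ otherwise. Again $f$ is convex near $x$.
\item[\rm (iii)] The point exposes an edge $[\xi,\xi']$ whose endpoints are listed once. Then $f(y)=\min(\xi^Ty,\xi'^{\,T}y)$ near $x$, so $f+P$ is linear there.
\end{description}

(a) In the interior of $C_i$, only (i) and (iii) occur. In case (i), $h-P$ is convex near $x$ because $h$ is. In case (iii), the same follows from $h-P=(f+h)-(f+P)$. Apply Lemma~\ref{lm:basic}(a) and extend to the boundary by continuity.

\gap

(b) Let $x\in C_i$. Since $u_j-u_i$ vanishes on $C_i\cap C_j$ and $d_i(x)=0$, inequality (\ref{eq:hoffman}) gives
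\[
u_j(x)-u_i(x) \, \le \, 2\eps\dist(x,C_i\cap C_j) \, \le \, \eps\,d_j(x).
\]
Hence $u(x)=u_i(x)$. The function
\[
P+u \, = \, (P-\eps P_0)+\eps\|\cdot\|_1+\max_i\Big(u_i+\eps\sum_{j\ne i}d_j\Big)
\]
is sublinear. Consequently $f+P+u$ is convex near points of types (i) and (ii). At a point $x$ of type (iii), the cells of $\xi$ and $\xi'$ cover a neighborhood of $x$ and lie in cones $C_i$ and $C_j$. Their common facet lies in $C_i\cap C_j$, so $u_i$ and $u_j$ are the same function. Thus $u=u_i$ near $x$, and $(f+P)+u$ is convex there. Lemma~\ref{lm:basic}(a) completes the proof. \hfill $\Box$

\gap

Cones of lower dimension can be handled with two extra variables. Given rational cones $R_i=\{x\in\R^{n-2}\mid A_i'x\ge0\}$ indexed by distinct nonnegative integers, define their {\sl thickenings}
\begin{equation} \label{eq:thick}
C_i \, \triangleq \, \left\{ \, (x,\sigma,\tau)\in\R^n \, \mid \, i\sigma\le\tau\le(i+\tfrac12)\sigma, \ \ A_i'x+\sigma\mathbf{1}\ge0 \, \right\}.
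\end{equation}
The point $(0,1,i+\frac14)$ is interior to $C_i$, and the section of $C_i$ by $\sigma=\tau=0$ is $R_i$. For $i\ne j$ we have $C_i\cap C_j=(R_i\cap R_j)\times\{(0,0)\}$. Therefore sublinear functions on $\R^{n-2}$ that agree on the sets $R_i\cap R_j$ are compatible for the thickenings. Here and below, vectors are extended by zero coordinates, and functions are extended by ignoring the new variables.

\section{A Functional Inequality over Words} \label{sec:words}

A {\sl word system} has letters $a=1,\ldots,r$ and two integer registers $\beta_1,\beta_2$, both initially zero. Reading $a$ replaces $\beta_i$ by $p_{ai}\beta_i+q_{ai}$, where the coefficients are given nonnegative integers. A {\sl match} is a nonempty word after which $\beta_1=\beta_2$.

\gap

The Post correspondence problem gives $r$ pairs of binary words. It asks for a nonempty sequence of pairs whose first and second members have the same concatenation. Reading binary words as base-three numerals with digits 1 and 2 turns its solutions into the matches of a word system. Neary \cite{Neary} proved that the problem is undecidable for five pairs. Hence it is undecidable whether a word system with five letters has a match.

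\subsection{Matrices}

We linearize the test $(\beta_1-\beta_2)^2<1$, as is customary in undecidability proofs for probabilistic automata \cite{BlondelCanterini}. For a word $w$, let
\[
y(w) \, \triangleq \, (1,\ \beta_1,\ \beta_2,\ \beta_1^2,\ \beta_1\beta_2,\ \beta_2^2,\ \chi)\in\R^7_+,
\]
where the registers are those after $w$, and $\chi$ is 1 for the empty word and 0 otherwise. Let $v$ be the vector of the empty word. Appending the letter $a$ multiplies $y(w)$ by a nonnegative integer matrix $T_a$. Choose an integer $K\ge2\sum_a\|T_a\|$, with the operator norm induced by $\ell_1$. In particular, $K\ge2r$. Put $M_a\triangleq T_a/K$, and $M_w\triangleq M_{a_k}\cdots M_{a_1}$ for $w=a_1\cdots a_k$. Then
\begin{equation} \label{eq:decay}
\sum_{|w|=k}\|M_w\| \, \le \, 2^{-k}.
\end{equation}

Define $\ell\in\Z^7$ by $\ell^Ty(w)=(\beta_1-\beta_2)^2-1+2\chi$. This number is $-1$ for a match and nonnegative for every other word. By (\ref{eq:decay}), the series
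\[
U(y) \, \triangleq \, \sum_w\,[\ell^TM_wy]_- \, ,
\]
taken over all words including the empty one, defines a sublinear function with $\Lip_1(U)\le2\|\ell\|_\infty$. It satisfies
\begin{equation} \label{eq:recursion}
U(y) \, = \, [\ell^Ty]_-+\sum_{a=1}^rU(M_ay),
\end{equation}
and
\begin{equation} \label{eq:Delta}
\Delta \, \triangleq \, U(v) \, = \sum_{w\ {\rm a\ match}}K^{-|w|} \, \in \, [0,1].
\end{equation}
Thus $\Delta>0$ exactly when there is a match.

\subsection{Cones} \label{subsec:cones}

Put $N\triangleq7(r+2)+1$ and write $\R^N=(\R^7)^{r+2}\times\R$. Let $J_0,\ldots,J_{r+1}$ be the inclusions of the blocks $\R^7$. Define
\[
E_0 \, \triangleq \, \Big(J_0+e_N\ell^T+\sum_{a=1}^r(J_a+J_{r+1})M_a\Big)\Big(I-\sum_{a=1}^rM_a\Big)^{-1}.
\]
The inverse equals $\sum_wM_w$, so it is nonnegative. Define $E_{r+1}$ and $E_1,\ldots,E_r$ by the first two identities below; the third then follows from the definition of $E_0$:
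\begin{equation} \label{eq:cycle}
E_{r+1}=J_{r+1}+E_0, \qquad E_a=J_a+E_{r+1}, \qquad E_0=J_0+e_N\ell^T+\sum_{a=1}^rE_aM_a.
\end{equation}
By (\ref{eq:cycle}), the ranges of the $E_i$ and the vector $e_N$ span $\R^N$. A dimension count shows that their sum is direct. Consider the subspaces
\[
\begin{array}{lclcl}
V_0 & \triangleq & \ran E_0\oplus\R e_N\oplus\bigoplus_{a=1}^r\ran E_a & = & \ran J_0\oplus\R e_N\oplus\bigoplus_{a=1}^r\ran E_a, \\[4pt]
V_a & \triangleq & \ran E_a\oplus\ran E_{r+1} & = & \ran J_a\oplus\ran E_{r+1} \qquad (1\le a\le r), \\[4pt]
V_{r+1} & \triangleq & \ran E_{r+1}\oplus\ran E_0 & = & \ran J_{r+1}\oplus\ran E_0.
\end{array}
\]
Any two of them intersect in the range of a single $E_i$.

\gap

Let $x^0\triangleq E_0v$, a rational vector. Its first $N-1$ coordinates are nonnegative and not all zero. Its last coordinate is $\sum_w\ell^TM_wv\ge1-\Delta\ge0$. Define the rational polyhedral cones
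\[
R_i \, \triangleq \, V_i\cap(\R^{N-1}_+\times\R) \quad (0\le i\le r+1), \qquad R_{r+2} \, \triangleq \, \R\,x^0.
\]
Each $e_j$ lies in one of $R_0,\ldots,R_{r+1}$, and $-e_N\in R_0$.

\begin{lemma} \label{lm:cycle}
(a) If $u:\R^N\to\R$ is continuous, homogeneous, and convex on each of $R_0,\ldots,R_{r+2}$, then
\begin{equation} \label{eq:key}
0 \, \le \, u(-x^0)+\sum_{j=1}^Nx^0_j\,u(e_j)+\Delta\,\big[\,u(e_N)+u(-e_N)\,\big].
\end{equation}

(b) There are sublinear functions $u_0,\ldots,u_{r+2}$ on $\R^N$ with $u_i=u_j$ on $R_i\cap R_j$ and
\[
u_{r+2}(x) \, = \, \Delta\,(x^0)^Tx/\|x^0\|_2^2.
\]
The function they define on $\bigcup_iR_i$ vanishes at $e_1,\ldots,e_N$ and equals 1 at $-e_N$. A bound on their Lipschitz constants can be computed from the word system.
\end{lemma}

\noindent {\bf Proof.} (a) Adding a linear function to $u$ does not change (\ref{eq:key}), so assume $u(e_j)=0$ for all $j$. Let $y\in\R^7_+$. Apply the three identities (\ref{eq:cycle}) to $y$. Their terms lie in $R_{r+1}$, $R_a$, and $R_0$, respectively. Since $u$ is subadditive on each of these cones and $u(J_iy)\le0$, we obtain
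\[
u(E_ay) \, \le \, u(E_{r+1}y) \, \le \, u(E_0y),
\]
and then
\[
u(E_0y) \, \le \, [\ell^Ty]_-\,u(-e_N)+\sum_{a=1}^ru(E_0M_ay).
\]
Iterate this inequality $k$ times, starting from $y=v$. The remainder $\sum_{|w|=k}u(E_0M_wv)$ tends to zero by (\ref{eq:decay}), because $|u|$ is bounded by a multiple of the norm. Hence $u(x^0)\le\Delta\,u(-e_N)$. Convexity on $R_{r+2}$ gives $u(x^0)+u(-x^0)\ge0$, and (\ref{eq:key}) follows.

\gap

(b) Using the second description of each $V_i$, set
\[
\begin{array}{rcl}
u_0\big(J_0y+te_N+\sum_aE_ay_a\big) & \triangleq & [t]_-+\sum_aU(y_a), \\[4pt]
u_a(J_ay+E_{r+1}y') & \triangleq & U(y'), \\[4pt]
u_{r+1}(J_{r+1}y+E_0y') & \triangleq & U(y').
\end{array}
\]
Extend $u_i$ to $\R^N$ by composing it with the orthogonal projection onto $V_i$. By (\ref{eq:recursion}) and (\ref{eq:cycle}), we have $u_i(E_jy)=U(y)$ whenever $\ran E_j\subseteq V_i$. Thus these functions agree on the pairwise intersections. The line $R_{r+2}$ meets $R_0$ and $R_{r+1}$ in the ray through $x^0$, where $u_0(x^0)=u_{r+1}(x^0)=U(v)=u_{r+2}(x^0)$. It meets $R_1,\ldots,R_r$ only at the origin. The values at $e_j$ and $-e_N$ follow from the formulas. So does the Lipschitz bound, since $\Lip_1(U)\le2\|\ell\|_\infty$ and $\Delta\le1$. \hfill $\Box$

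\section{Proof of Undecidability} \label{sec:undecidable}

By (\ref{eq:lip}), a small perturbation lowers the Euclidean Lipschitz constant of $P$ if it is negative at the points where $P$ attains its maximum on the unit sphere. We place these points so that (\ref{eq:key}) rules out such a perturbation exactly when $\Delta=0$.

\begin{theorem} \label{th:undecidable}
From a word system with five letters one can compute a scenario list in $\mathbb{Q}^{53}$ whose VaR function $f$ and standard decomposition $(g,h)$ have the following properties.
\begin{description}
\item[\rm (a)] If there is no match, every decomposition $(g',h')$ of $f$ satisfies $\Lip_2(g')\ge\Lip_2(g)$ and $\Lip_2(h')\ge\Lip_2(h)$.
\item[\rm (b)] If there is a match, some decomposition $(g',h')$ of $f$ satisfies $\Lip_2(g')<\Lip_2(g)$ and $\Lip_2(h')<\Lip_2(h)$.
\end{description}
Consequently, for lists in $\mathbb{Q}^{53}$, it is undecidable whether the standard decomposition minimizes $\Lip_2(h)$. The same holds for $\Lip_2(g)$, and for the sum and the maximum of the two constants.
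\end{theorem}

\noindent {\bf Proof.} {\sl The cones.} Here $N=50$. Let ${\cal P}\triangleq\{e_1,\ldots,e_N,-x^0\}$. In $\R^{N+1}$, take the cones $R_0,\ldots,R_{r+2}$ together with
\[
R^{\,p} \, \triangleq \, \mbox{cone}\{(p,1),(p,-1)\}, \qquad p\in{\cal P}.
\]
The cone $R^{\,p}$ meets $\R^N$ in the ray through $p$, and distinct cones $R^{\,p}$ meet only at the origin. Thicken all these cones by (\ref{eq:thick}). The dimension is now $n=53$.

Each point $z=(p,\pm1,0,0)$ lies in the thickening of $R^{\,p}$ and in no other. Choose a rational polyhedral cone $D_z$ with $z$ in its interior. Take these cones so narrow that:
\begin{itemize}
\item $D_z$ meets the other cones $D_{z'}$, and all thickenings except that of $R^{\,p}$, only at the origin;
\item the form $\Lambda(x)\triangleq x_1+\cdots+x_N$ is positive on $D_z\setminus\{0\}$ when $p=e_j$;
\item the form $(x^0)^Tx$ is negative on $D_z\setminus\{0\}$ when $p=-x^0$.
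\end{itemize}
Let $C_1,\ldots,C_m$ consist of the thickenings and the cones $D_z$, and define $P_0$ by (\ref{eq:P0}).

\gap

{\sl The scenarios.} Rational points are dense in the unit sphere. We can therefore choose in each $D_z$ finitely many rational unit vectors, near each of which $P_0$ is linear, whose conic hull contains $z$. Let ${\cal Q}$ be the set of all the chosen vectors. For a rational $\eps>0$, put
\[
P(x) \, \triangleq \, \eps P_0(x)+\max\Big\{ \, 0, \ \max_{q\in{\cal Q}}\,\big(q-\eps\nabla P_0(q)\big)^Tx \, \Big\}.
\]
This is the maximum of $\eps P_0(x)$ and the functions $q^Tx+\eps\,[P_0(x)-\nabla P_0(q)^Tx]$. The bracket vanishes near $q$. On the rest of the unit sphere, $q^Tx$ is at most a constant smaller than 1. Hence we can fix $\eps$ so small that $P\le1$ on the sphere, with equality exactly on ${\cal Q}$. Moreover, $P-\eps P_0$ is convex and $P(x)>0$ for $x\ne0$. The polytope ${\cal B}$ with support function $P$ thus lies in the unit ball and has the origin in its interior.

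List the vertices of ${\cal B}$ as in Section~\ref{sec:scenarios}, and let $f_0$ be the resulting VaR function. Each $q\in{\cal Q}$ is a vertex of ${\cal B}$ and the only maximizer of $q^T\xi$ over ${\cal B}$. So $q$ is interior to its own cell, which is therefore contained in some $D_z$. It follows that $q$ is listed once and $f_0(q)<1$. At all other unit vectors, $f_0\le P<1$. Choose a rational $\lambda\in(0,1)$ with $f_0<\lambda$ on the sphere, and add the interior points $\lambda q$, $q\in{\cal Q}$, to the list. The final VaR function is
\[
f(x) \, = \, \max\Big\{ \, f_0(x), \ \max_{q\in{\cal Q}}\lambda\,q^Tx \, \Big\}.
\]
Its standard decomposition is $h=P$, $g=f+P$. On the unit sphere, $h$ has maximum 1 and $g$ has maximum $1+\lambda$. Both maxima are attained exactly on ${\cal Q}$. Notice that the construction has not used the value of $\Delta$.

\gap

{\sl Proof of} (a). Let $\Delta=0$. By Lemma~\ref{lm:basic}(b), it is enough to consider a sublinear decomposition $(g',h')$. By Proposition~\ref{pr:scenarios}(a), the function $u\triangleq h'-h=g'-g$ is convex on every $C_i$. Suppose $u<0$ on ${\cal Q}$. Subadditivity on $D_z$ gives $u(z)<0$ for every $z$. Subadditivity on $R^{\,p}$ then gives $u(p)<0$ for every $p\in{\cal P}$. Since $x^0\ge0$ and $\Delta=0$, this contradicts (\ref{eq:key}). So $u(q)\ge0$ for some $q\in{\cal Q}$. At this unit vector, $h'(q)\ge1$ and $g'(q)\ge1+\lambda$.

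\gap

{\sl Proof of} (b). Let $\Delta>0$. Assign the function $u_i$ of Lemma~\ref{lm:cycle}(b) to the thickening of $R_i$. To the thickening of $R^{\,p}$ and its two cones $D_z$, assign the zero function if $p=e_j$, and the linear function $u_{r+2}$ if $p=-x^0$. This family is compatible.

Subtract $t\Lambda$ from every member, with $t>0$. At points of ${\cal Q}$ associated with $p=e_j$, the assigned function is now negative because $\Lambda>0$ there. At those associated with $-x^0$, it is negative for small $t$ because $u_{r+2}<0$ there. Multiply the family by a positive number so that its Lipschitz constants are at most $\eps$. Proposition~\ref{pr:scenarios}(b) gives a continuous homogeneous function $u$, negative on ${\cal Q}$, such that $(g+u,h+u)$ is a decomposition of $f$.

By convex combination, $(g+su,h+su)$ is a sublinear decomposition for $0<s\le1$. On a neighborhood of ${\cal Q}$ in the sphere, $u$ is at most a negative constant. Outside that neighborhood, $g$ and $h$ stay a positive distance below their maxima. Both maxima therefore decrease for small $s$, and (\ref{eq:lip}) proves (b).

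\gap

The last assertion follows because the existence of a match is undecidable. \hfill $\Box$

\gap

{\bf Remarks.} First, the theorem applies to every class of inputs that contains these VaR functions. Examples are differences of two explicitly listed rational max-linear functions, and recourse functions (\ref{eq:recourse}) with 53 parameters supplied with a decomposition. Second, the conclusion is the same for decompositions on a convex neighborhood of the origin. One uses directional derivatives at the origin in place of recession functions. Third, the repeated scenarios matter. If the entries of a list are distinct vertices of their convex hull, the proof of Proposition~\ref{pr:scenarios}(a) shows that every convexifier is the standard one plus a convex function.

\subsection{An exact formula and a transcendental optimum} \label{subsec:exact}

For the $\ell_1$ norm, the least constant can be written explicitly in terms of $\Delta$.

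\begin{proposition} \label{pr:exact}
From a word system with $r$ letters one can compute a rational $\eta>0$ and a scenario list in dimension $7r+17$ whose VaR function satisfies
\begin{equation} \label{eq:exact}
\kappa_1(f) \, = \, 1-\eta+\frac{\eta}{1+\theta}, \qquad \mbox{where} \quad \theta \, \triangleq \, \frac{x^0_N+\Delta}{x^0_1+\cdots+x^0_{N-1}} \, .
\end{equation}
The infimum defining $\kappa_1(f)$ is attained.
\end{proposition}

\noindent {\bf Proof.} Add the cone $R_{r+3}\triangleq-\R^N_+$ to those of Subsection~\ref{subsec:cones}, and add the linear function
\[
u_{r+3}(x) \, \triangleq \, \theta\,(x_1+\cdots+x_{N-1})-x_N
\]
to those of Lemma~\ref{lm:cycle}(b). The new cone meets $R_0$ in the ray through $-e_N$, and $u_{r+3}(-e_N)=1$. It meets $R_{r+2}$ in the ray through $-x^0$, and $u_{r+3}(-x^0)=-\Delta$. It meets the other cones only at the origin. So the functions still agree on intersections. The same is true of
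\[
\widehat u_i \, \triangleq \, \frac{2u_i-u_{r+3}}{1+\theta}, \qquad 0\le i\le r+3.
\]
The function defined by this last family equals $-\theta/(1+\theta)$ at $\pm e_j$ for $j<N$, and $1/(1+\theta)$ at $\pm e_N$. Since $\theta\ge0$, we can compute a rational bound $\Gamma$ on all the $\Lip_2(\widehat u_i)$ without knowing $\Delta$.

Thicken the cones, so that the dimension is $N+2=7r+17$, and form $P_0$. Choose rationals $\eps,\eta\in(0,\frac14]$ with $\eps P_0(\pm e_j)\le\frac12$ for all $j$ and $\eta\Gamma\le\eps$. By adding nonnegative rational multiples of the functions $[x_j]_\pm$ to $\eps P_0$, we obtain $P$ with
\[
P(\pm e_j) \, = \, \left\{ \begin{array}{ll} 1 & \mbox{if } j<N, \\ 1-\eta & \mbox{if } j=N, \\ \frac12 & \mbox{if } j>N. \end{array} \right.
\]
Let $f$ be the VaR function obtained from $P$ in Section~\ref{sec:scenarios}. Denote the claimed value of $\kappa_1(f)$ by $L^*$; thus $L^*=1-\eta\theta/(1+\theta)$.

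Apply Proposition~\ref{pr:scenarios}(b) to the functions $\eta\widehat u_i$. The resulting convexifier $P+u$ equals $L^*$ at $\pm e_j$ for every $j\le N$. For $j>N$, its values at $\pm e_j$ are at most $\frac12+\eps\le L^*$. By (\ref{eq:lip}), $\Lip_1(P+u)=L^*$.

Conversely, let $h$ be a sublinear convexifier with $\Lip_1(h)=L$. Put $u\triangleq h-P$ and $\omega_j\triangleq u(e_j)+u(-e_j)$. Then $\omega_j\le2(L-1)$ for $j<N$, and $\omega_N\le2(L-1+\eta)$. By Proposition~\ref{pr:scenarios}(a), $u$ is convex on each $R_i$. In particular, $u(-x^0)\le\sum_jx^0_j\,u(-e_j)$. Substituting this in (\ref{eq:key}) gives
\[
0 \, \le \, \sum_{j<N}x_j^0\,\omega_j+(x^0_N+\Delta)\,\omega_N \, \le \, 2\Big(\sum_{j<N}x^0_j\Big)\big[\,(L-1)+\theta\,(L-1+\eta)\,\big].
\]
Hence $L\ge L^*$. Lemma~\ref{lm:basic}(b) extends this bound to all convexifiers. \hfill $\Box$

\gap

We use a theorem of Adamczewski and Bugeaud \cite{AB}. If the digits of a real number in an integer base form an automatic sequence, then the number is rational or transcendental. A sequence is {\sl automatic} if a finite automaton computes its $k$-th term from the digits of $k$ in some fixed base.

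\begin{theorem} \label{th:transcendental}
There is a scenario list in $\mathbb{Q}^{31}$ whose VaR function $f$ has a transcendental constant $\kappa_1(f)$. Some convexifier attains this constant. No semialgebraic convexifier does, even with arbitrary real coefficients.
\end{theorem}

\noindent {\bf Proof.} Take two letters, and let the letter $a\in\{1,2\}$ act by
\[
\beta_1 \, \mapsto \, 3\beta_1+a-1, \qquad \beta_2 \, \mapsto \, \beta_2+1.
\]
A word of length $k\ge1$ is a match exactly when its digits $a-1$ spell $k$ in base three, with leading zeros. There is one such word if the ternary expansion of $k$ has no digit 2, and none otherwise. By (\ref{eq:Delta}), the base-$K$ digits of $\Delta$ form an automatic sequence of zeros and ones. This sequence has infinitely many ones and arbitrarily long runs of zeros, so it is not eventually periodic. Therefore $\Delta$ is transcendental, and by (\ref{eq:exact}) so is $\kappa_1(f)$.

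Suppose a semialgebraic convexifier attains $\kappa_1(f)$. Replace the real coefficients in a formula for its graph by variables. Consider the set of numbers $L$ for which some values of these variables define a convexifier $h$ of $f$ with $\Lip_1(h)\le L$. This set is first-order definable with rational coefficients. By quantifier elimination \cite{Tarski}, it is a finite union of points and intervals whose finite endpoints are algebraic. Its least element is $\kappa_1(f)$, a contradiction. \hfill $\Box$

\gap

{\bf Remark.} For this piecewise linear function, no finite polyhedral complex supports an optimal convexifier. Neither piecewise quadratic functions nor value functions of semidefinite programs supply one, since they are semialgebraic. With $r=5$, formula (\ref{eq:exact}) also shows that it is undecidable, given a list in $\mathbb{Q}^{52}$ and a rational $L$, whether $\kappa_1(f)<L$.

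\section{A Study of Approximately Optimal Decompositions} \label{sec:approx}

The improvements in Theorem~\ref{th:undecidable} can be very small. We now show that even large improvements are hard to detect when the function is given by a network in variable dimension.

\gap

For a Boolean circuit $\Phi:\{-1,1\}^m\times\{0,1\}^m\to\{0,1\}$, define
\[
\val(\Phi) \, \triangleq \, \max_{\sigma_1}\,\E_{\rho_1}\cdots\max_{\sigma_m}\,\E_{\rho_m}\,\Phi(\sigma,\rho),
\]
where the $\rho_i$ are independent fair bits. This is the value of a game in which a player chooses $\sigma_i$ after seeing $\rho_1,\ldots,\rho_{i-1}$. We store the random bits in the digits of one variable $t$, and the choices in the signs of variables $y_1,\ldots,y_m$. The scales are arranged so that changing the sign of $y_i$ has little effect over intervals on which $\rho_1,\ldots,\rho_{i-1}$ are fixed, but a large effect at the scale on which $\rho_i$ varies.

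\begin{proposition} \label{pr:game}
From $\Phi$ and a number $\eps=2^{-k}$, with $k\ge1$ given in unary, one can compute in polynomial time a network for a function $f:\R^{m+1}\to\R$ such that
\begin{description}
\item[\rm (a)] $\kappa_1(f)\ge\frac18$ if $\val(\Phi)=1$;
\item[\rm (b)] $\kappa_1(f)\le\eps$ if $\val(\Phi)\le\eps$.
\end{description}
\end{proposition}

\noindent {\bf Proof.} {\sl The function.} Let $H\triangleq32/\eps$, and let $B$ be the least power of two with $B\ge4m(1+4H)$. Put $\delta_i\triangleq B^{-i}$ and $\eta_i\triangleq H\delta_i^2$. The {\sl intervals of level $i$} are the sets $[\,j\delta_i,(j+1)\delta_i)\subseteq[0,1)$ with $j$ an integer. For $t\in[0,1)$, let $\rho_i(t)$ be $0,1,1,0$ according as the $i$-th base-$B$ digit of $t$ is $0,1,2,3$ modulo 4. Set $\psi_i(y)\triangleq[\,|y_i|-\eta_i/2\,]_+$ and
\[
\gamma(t,y) \, \triangleq \, \min\Big\{ \, \frac{\delta_m}{2}\dist(t,\delta_m\Z), \ \psi_1(y),\ldots,\psi_m(y) \, \Big\} \quad \mbox{for } t\in[0,1],
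\]
with $\gamma\triangleq0$ for other $t$. Define
\[
f(t,y) \, \triangleq \, \sum_{i=1}^m\psi_i(y)-G(t,y), \qquad G(t,y) \, \triangleq \, \gamma(t,y)\,\Phi(\operatorname{sign}y,\rho(t)),
\]
where $G=0$ whenever $\gamma=0$.

To obtain a network, we use the iterated tent map, as in \cite{Telgarsky}. Write $\delta_m=2^{-D}$. Let $t_0$ be the projection of $t$ onto $[0,1]$, and put $s_j\triangleq2t_j-1$ and $t_{j+1}\triangleq1-|s_j|$. Then $\dist(t_0,\delta_m\Z)=2^{-D-1}t_{D+1}$, which yields $\gamma$. When $\gamma>0$, the signs of $s_0,\ldots,s_{D-1}$ are the Gray code of the level-$m$ interval containing $t$. A Boolean circuit of polynomial size recovers $\rho(t)$ from them. Each of the numbers $z=s_0,\ldots,s_{D-1},y_1,\ldots,y_m$ satisfies $|z|\ge\gamma$. Hence $\min(\gamma,[z]_+)$ equals $\gamma$ if $z>0$, and 0 otherwise. On the values $\{0,\gamma\}$, negation is subtraction from $\gamma$ and conjunction is the minimum. Simulating the circuits in this way computes $G$ exactly, including when $\gamma=0$.

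\gap

{\sl Proof of} (a). Let $h$ be a convexifier, and assume $L\triangleq\Lip_1(h)\le1$, since otherwise there is nothing to prove. Let $\mu_y$ be the second derivative of $h(\cdot,y)$. It is a nonnegative measure of total mass at most $2L$.

Fix a strategy that always makes $\Phi=1$. On an interval $I$ of level $i$, it determines $\sigma_1,\ldots,\sigma_i$; put
\[
y(I) \, \triangleq \, (\sigma_1\eta_1,\ldots,\sigma_i\eta_i,0,\ldots,0).
\]
We prove by descending induction that
\begin{equation} \label{eq:mass}
\mu_{y(I)}(I) \, \ge \, c_i\,\delta_i, \qquad \mbox{where } c_i \, \triangleq \, \frac12-\frac{m-i}{4m}.
\end{equation}
At level $m$, the slope of $f(\cdot,y(I))$ drops by at least $\delta_m/2$ at the left endpoint of $I$. Since $f+h$ is convex, (\ref{eq:mass}) holds.

Now let $I=[a,b)$ have level $i-1$. Its $B$ subintervals of level $i$ share the vector $y'=y(I)+\sigma_i\eta_ie_i$. Let $\phi$ be the trapezoidal function that vanishes outside $(a,b)$ and equals 1 on $[a+\delta_i,b-\delta_i]$. For every $y$,
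\[
\int\phi\,d\mu_y \, = \, \frac{h(a,y)-h(a+\delta_i,y)-h(b-\delta_i,y)+h(b,y)}{\delta_i} \, .
\]
Replacing $y(I)$ by $y'$ changes this quantity by at most $4\eta_i/\delta_i=4H\delta_i$. The induction hypothesis on the $B-2$ inner subintervals therefore gives
\[
\mu_{y(I)}(I) \, \ge \, (B-2)\,c_i\delta_i-4H\delta_i \, \ge \, \Big(c_i-\frac{1+4H}{B}\Big)\delta_{i-1} \, \ge \, c_{i-1}\delta_{i-1}.
\]
This proves (\ref{eq:mass}). At level zero it yields $2L\ge\frac14$.

\gap

{\sl Proof of} (b). Fix $\sigma\in\{-1,1\}^m$. For $t\in[0,1)$, let $w_i(t)$ be the value of the game after the moves $\sigma_1,\rho_1(t),\ldots,\sigma_i,\rho_i(t)$. Let $\bar w_i(t)$ be the average of this value over the two possibilities for $\rho_i$. Then $w_0=\val(\Phi)$, $w_m=\Phi(\sigma,\rho(t))$, and $w_{i-1}\ge\bar w_i$. For each level-$m$ interval on which $w_m=1$, place a mass $\delta_m/2$ at each endpoint, and call the sum of these masses $\pi_\sigma$. Consider the nonnegative measure on $[0,1]$ given by
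\begin{equation} \label{eq:nu}
\nu_\sigma \, \triangleq \, \pi_\sigma+\sum_{i=1}^m(w_{i-1}-\bar w_i)\,dt \, = \, w_0\,dt+\sum_{i=1}^m(w_i-\bar w_i)\,dt+(\pi_\sigma-w_m\,dt),
\end{equation}
and the convex function $h_\sigma(t)\triangleq\int[t-s]_+\,d\nu_\sigma(s)$.

Group the intervals of level $i$ into consecutive blocks of four, starting at zero. On each block, $w_i-\bar w_i$ is a multiple of the pattern $(1,-1,-1,1)$, so it has zero mass and zero first moment. Only the block containing $t$ contributes to $h_\sigma(t)$, and its contribution is at most $8\delta_i^2$ in absolute value. Similarly, the last term of (\ref{eq:nu}) is a sum of measures with zero mass and zero first moment, one on each closed interval of level $m$. It contributes at most $\delta_m^2$ in absolute value.

It follows that $\nu_\sigma$ has total mass $w_0\le\eps$, so $h_\sigma$ is $\eps$-Lipschitz. Moreover, $w_j-\bar w_j$ depends on $\sigma$ only through $\sigma_1,\ldots,\sigma_j$. If $\sigma$ and $\sigma'$ first differ in position $i$, then
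\begin{equation} \label{eq:close}
|h_\sigma-h_{\sigma'}| \, \le \, 2\Big(8\sum_{j=i}^m\delta_j^2+\delta_m^2\Big) \, \le \, 32\,\delta_i^2 \, = \, \eps\,\eta_i.
\end{equation}
Define the convex function
\[
h(t,y) \, \triangleq \, \max_\sigma\,\big[\,h_\sigma(t)+\eps\,\sigma^Ty\,\big].
\]
Clearly $\Lip_1(h)\le\eps$. On $Y_\sigma\triangleq\{y\mid\sigma_iy_i\ge\eta_i/2\mbox{ for all }i\}$, the maximum is attained at $\sigma$, by (\ref{eq:close}).

It remains to show that $f+h$ is convex. By Lemma~\ref{lm:basic}(a), it suffices to check points that lie on at most one of the hyperplanes $y_i=\pm\eta_i/2$ and $t=a$, where $a\in\delta_m\Z\cap[0,1]$.
\begin{itemize}
\item Off these hyperplanes, $G$ is locally zero or a minimum of concave functions. So $f$ is locally convex.
\item On $y_i=\pm\eta_i/2$, the function $G$ locally equals 0 or $\psi_i$. So $f$ is locally convex.
\item On $t=a$, either $G$ vanishes locally or $y$ is interior to some $Y_\sigma$. In the second case, $f$ is locally an affine function minus $\pi_\sigma(\{a\})\,[t-a]_+$, while $h=h_\sigma(t)+\eps\sigma^Ty$. Their sum is locally convex because $\nu_\sigma\ge\pi_\sigma$.
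\end{itemize}
Thus $h$ is a convexifier of $f$. \hfill $\Box$

\gap

We combine this with Shamir's theorem \cite{Shamir}: every language in PSPACE has a public-coin interactive proof that accepts members with probability one and nonmembers with probability at most one half. Repeat the protocol $k$ times in sequence and split its messages into bits, inserting dummy moves where necessary. An input of length $l$ then gives, in time polynomial in $l+k$, a circuit $\Phi$ with $\val(\Phi)=1$ for members and $\val(\Phi)\le2^{-k}$ for nonmembers.

\begin{theorem} \label{th:pspace}
There is a constant $c>0$ such that the following hold for functions $f$ of any number of variables, where $s$ denotes the encoding length of $f$.
\begin{description}
\item[\rm (a)] For $p\in\{1,2\}$, it is PSPACE-hard to distinguish $\kappa_p(f)\le1$ from $\kappa_p(f)>2^{s^c}$. This holds when $f$ is given by a network, and also when it is given in the form (\ref{eq:recourse}).
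\item[\rm (b)] Suppose that every network $f$ with $\kappa_1(f)\le1$ has a convexifier $h$ with $\Lip_1(h)\le2^{s^c}$ that is computed by a network of encoding length bounded by a fixed polynomial in $s$. Then $\mbox{PSPACE}=\Sigma_2^{\rm p}$.
\end{description}
\end{theorem}

\noindent {\bf Proof.} (a) Start from a PSPACE-complete language and take $k=2l$. Since $m$ is polynomial in $l$, we have $8(m+1)2^{-k}\le2^{-l}$ for all large $l$. Multiply the function of Proposition~\ref{pr:game} by $2^k/(m+1)$. The result satisfies $\kappa_1\le\kappa_2\le1$ for nonmembers and $\kappa_2\ge\kappa_1\ge2^l$ for members. In either representation of Subsection~\ref{subsec:networks}, its encoding length is at most $l^{\,C}$ for some constant $C$ and all large $l$. Any positive $c<1/C$ will do.

(b) Failure of midpoint convexity for a network can be verified in nondeterministic polynomial time. One guesses the active argument of each maximum at the three points and solves a system of linear inequalities. The same applies to failure of a given bound on $\Lip_1$. Under the hypothesis, a large input in (a) is a nonmember exactly when there is a network $h$ of polynomial length such that $h$ and $f+h$ are convex and $\Lip_1(h)\le2^{l-1}$. This is a $\Sigma_2^{\rm p}$ condition, and PSPACE is closed under complementation. \hfill $\Box$

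\gap

{\bf Remarks.} Every network has a short decomposition, by Subsection~\ref{subsec:networks}. Part (b) says that, unless PSPACE collapses to the second level of the polynomial hierarchy, all short decompositions of some networks have very large constants although a convexifier with constant one exists. Two questions remain open. We have not tried to minimize the dimensions 53 and 31, and we do not know the smallest dimension in which either phenomenon occurs. Also, the confidence level $1-1/S$ varies with the list; we do not know whether Theorem~\ref{th:undecidable} holds at a level fixed in advance.

\end{document}
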